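\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}

\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\zz}{\mathbf{0}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\One}{\mathrm{One}}
\newcommand{\Tower}{\textsc{Tower}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{remark}{\par\textbf{Remark.}}{\par}

\title{\bf Checking Relaxed Lyapunov Functions\\
of Polynomial Maps on a Ball Is Tower-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A relaxed Lyapunov function (RLF) may have a vanishing derivative,
provided that its first non-vanishing higher derivative is negative.
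For polynomial flows, exponentially many derivatives are known to
suffice. We study the same notion for polynomial maps, the discrete
half of a hybrid system. In dimension $n$, the number of differences
needed is bounded by a tower of $n+O(1)$ exponentials, which gives a
complete synthesis method. No elementary method exists. For maps of a
fixed degree, with rational coefficients, that do not increase the
Euclidean norm on the unit ball, it is \Tower-complete to decide
whether $\|\xx\|^2$ is an RLF on that ball, that is, whether all orbits
in it converge to the origin. For some of these maps $\|\xx\|^2$ is an
RLF while every strict polynomial Lyapunov function on the ball has
non-elementary degree. In contrast, \emph{local} asymptotic stability
of a single map with a given polynomial weak Lyapunov function is
decidable in elementary time.
\end{abstract}

\section{Introduction}
LaSalle's invariance principle \cite{LaSalle} obtains convergence from
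a function that is only known not to increase. Liu, Zhan and Zhao
\cite{LZZ} made the principle algorithmic for polynomial differential
equations. They call a positive definite function a \emph{relaxed
Lyapunov function} (RLF) if its first non-zero Lie derivative is
negative at every point other than the equilibrium. Their Rank Theorem
bounds the order of that derivative by the length of a chain of ideals.
Quantifier elimination then finds all RLFs of a given shape, together
with the balls on which they are valid.

Two questions determine the value of this approach. What does it cost
to check an RLF? How much simpler can an RLF be than an ordinary
Lyapunov function? For the hybrid systems that motivate \cite{LZZ},
both have to be answered for jumps as well as for flows. This paper
answers them for jumps, that is, for iterated polynomial maps.

\begin{enumerate}
\item We prove a Rank Theorem for arbitrary polynomial maps, with or
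without switching, and derive a sound and complete method for
discovering RLFs (Theorems \ref{thm:rank} and \ref{thm:synth}). The
bound is a tower of height $n+O(1)$. A height linear in $n$ is
necessary (Theorem \ref{thm:loop}).
\item Our main result is that checking an RLF on a given ball is
\Tower-complete, already for one map of fixed degree and the function
$\|\xx\|^2$ (Theorem \ref{thm:main}). The problem is thus decidable,
but not in $h$-fold exponential time for any fixed $h$.
\item Relaxation can reduce the degree of a Lyapunov function on the
unit ball from a tower of height $\Omega(\sqrt n)$ to two (Theorem
\ref{thm:gap}).
\item The hardness disappears when the neighborhood may be shrunk.
For one map with a given polynomial weak Lyapunov function, local
asymptotic stability is decidable in elementary time (Theorem
\ref{thm:local}).
\end{enumerate}

\noindent{\bf Related Work.} For flows, Novikov and Yakovenko \cite{NY}
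bound the chain of ideals doubly exponentially, and Gabrielov
\cite{Gab} bounds the order of the first non-zero Lie derivative singly
exponentially. See \cite{LF} for recent work on automating LaSalle's
condition. Without a given weak Lyapunov function, stability of
polynomial flows is undecidable \cite{Korda,SLL}.

In discrete time, upper bounds of tower type are known for matrices
that do not increase a Euclidean norm \cite{LW} (see also \cite{DHX}),
for polynomial maps that preserve the dimensions of subvarieties
\cite{NY}, and for the consistency of difference equations over
algebraically closed fields \cite{OPS}. Theorem \ref{thm:rank} uses the
pigeonhole idea of \cite{LW,OPS} and of \cite{BGT}. We need a version
that allows all maps and gives an infinite orbit through a point of the
given finite one, since that point is real and lies in the ball.

Our main contribution is the lower bound. Zeroness of polynomial
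automata with several letters is Ackermann-complete \cite{BDSW}. For
one map and a rational initial point it is \textsc{PSpace}-hard
\cite{CDMP}. We know of no published non-elementary lower bound for a
single map. Our construction combines nested counters in the style of
Stockmeyer \cite{Sto} with the extraction of bits by repeated squaring,
as in Pohlig and Hellman \cite{PH}. Relating stability to the
termination of a machine from \emph{all} configurations goes back to
\cite{BBKT}. Finite-dimensional quotients of the local ring, which we
use in Section \ref{sec:local}, are applied to local intersection
problems in \cite{SY}.

\noindent{\bf Structure:} Section \ref{sec:found} collects the facts we
cite, and Section \ref{sec:rlf} defines RLFs in discrete time. Section
\ref{sec:method} gives the complete method. Section \ref{sec:lower}
proves the lower bounds, and Section \ref{sec:local} treats the local
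problem. An example and conclusions follow in Sections
\ref{sec:example} and \ref{sec:concl}.

\section{Theoretical Foundations}\label{sec:found}

\subsection{Algebraic Sets}
\begin{theorem}[Degree Bounds \cite{Heintz}]\label{thm:bezout}
Let $W\subseteq\CC^n$ be an irreducible algebraic set of degree at
most $a$.
\begin{enumerate}
\item[(a)] $W$ is the zero set of finitely many polynomials of degree
at most $a$.
\item[(b)] Let $q$ have degree at most $b$ and not vanish identically
on $W$. Then $W\cap\{q=0\}$ has at most $ab$ irreducible components.
Each has degree at most $ab$ and dimension less than $\dim W$.
\end{enumerate}
\end{theorem}

We also use the \L ojasiewicz inequality \cite{BCR}: if a real
polynomial $g$ is positive on $B\setminus\{\zz\}$, where $B$ is a closed
ball about $\zz$, then $g(\xx)\ge c\|\xx\|^\nu$ on $B$ for some $c>0$
and some integer $\nu\ge1$.

\subsection{Complexity}
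Put $\exp^0(a)=a$ and $\exp^{h+1}(a)=2^{\exp^h(a)}$, and let
\[
m_k=\exp^k(2).
\]
A bound is \emph{elementary} if it is at most $\exp^h$ for a fixed $h$.
Quantifier elimination over the reals takes elementary time
\cite{Collins}. The class \Tower\ consists of the problems decidable in
time $m_{e(L)}$, where $L$ is the input length and $e$ is an elementary
function. Hardness refers to many-one reductions in elementary time
\cite{Schmitz}. A \Tower-hard problem has no elementary algorithm. All
polynomials given to an algorithm have rational coefficients.

The following \emph{bounded halting problem} is \Tower-hard: given a
deterministic two-counter machine $\mathcal M$ and $k$ in unary, is one
of the first $m_k-1$ instructions that $\mathcal M$ executes from zero
counters the halting instruction? Indeed, two-counter machines simulate
Turing machines with elementary slowdown \cite{Minsky}. For a problem
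decided in time $m_{e(L)}$, let $\mathcal M$ halt exactly when the input
is accepted, and take $k=e(L)+L+O(1)$.

\subsection{Discrete-Time Systems}
A \emph{system} consists of real polynomial maps
$F_1,\dots,F_s:\RR^n\to\RR^n$ that fix $\zz$. A \emph{trajectory} is a
sequence with
\begin{equation}\label{eq:sys}
\xx_{i+1}=F_{j_i}(\xx_i),\qquad j_i\in\{1,\dots,s\}.
\end{equation}
For a word $w=j_0\cdots j_{g-1}$ we write
$F_w=F_{j_{g-1}}\circ\cdots\circ F_{j_0}$. If $s=1$ we write $F$ for
$F_1$ and $F^i$ for its iterates. The origin is \emph{asymptotically
stable} if trajectories that start sufficiently close to it stay in any
prescribed neighborhood and converge to it.

Let $U$ be a neighborhood of $\zz$. A polynomial $V$ is a \emph{weak
Lyapunov function} on $U$ if $V(\zz)=0$, $F_j(U)\subseteq U$ for all
$j$, and
\[
V>0,\qquad V\circ F_j\le V\quad\text{on }U\setminus\{\zz\}.
\]
It is \emph{strict} if the last inequality is strict.

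Locally, invariance comes for free. Suppose that $V(\zz)=0$ and that
the displayed inequalities hold on a punctured closed ball
$B\setminus\{\zz\}$. The sets $N_c=\{\xx\in B\mid V(\xx)\le c\}$ are
compact neighborhoods of $\zz$ that shrink to $\zz$ as $c\to0$. For
small $c$ we have $F_j(N_c)\subseteq B$, and hence
$F_j(N_c)\subseteq N_c$.

\section{Relaxed Lyapunov Function}\label{sec:rlf}
Along a trajectory put $v_i=V(\xx_i)$ and $\Delta v_i=v_{i+1}-v_i$. The
differences $\Delta^kv_0$ play the role of the Lie derivatives in
\cite{LZZ}.

\begin{definition}[Rank, RLF]
The \emph{rank} of a trajectory is the least $k\ge1$ with
$\Delta^kv_0\ne0$, or $\infty$ if there is none. Let $U$ be a
neighborhood of $\zz$ with $F_j(U)\subseteq U$ for all $j$. A polynomial
$V$ is an \emph{RLF on $U$} if
\begin{enumerate}
\item[(a)] $V(\zz)=0$,
\item[(b)] $V>0$ on $U\setminus\{\zz\}$, and
\item[(c)] every trajectory starting in $U\setminus\{\zz\}$ has a
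finite rank $k$, and $\Delta^kv_0<0$.
\end{enumerate}
\end{definition}

If the rank is $k$, then $v_0=\dots=v_{k-1}$ and
$\Delta^kv_0=v_k-v_{k-1}$. So an RLF is precisely a weak Lyapunov
function that is constant along no trajectory in $U\setminus\{\zz\}$.

\begin{example}
For $F(x,y)=(y,x-x^3)$ and $V=x^2+y^2$ we have $V\circ F-V=-x^4(2-x^2)$.
Thus $V$ is an RLF on the unit disc. The rank is $1$ if $x\neq0$, and
$2$ if $x=0\ne y$.
\end{example}

\begin{theorem}[Invariance Principle, cf.\ \cite{LaSalle}]
\label{thm:lasalle}
If an RLF exists, then $\zz$ is asymptotically stable. If $\|\xx\|^2$
is a weak Lyapunov function on a ball about $\zz$, then it is an RLF
there if and only if all trajectories in the ball converge to $\zz$.
\end{theorem}
\begin{proof}
Let $V$ be an RLF on $U$, and consider a trajectory in a compact subset
of $U$. The values $v_i$ decrease to some $c\ge0$. By a diagonal
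argument, a sequence of shifts of the trajectory converges termwise to
a trajectory on which $V\equiv c$. Hence $c=0$ and $\xx_i\to\zz$. Apply
this to the sets $N_c$ for the first claim, and to closed balls for the
second. Conversely, a non-zero trajectory of constant norm does not
converge to $\zz$.
\end{proof}

\section{Automatically Discovering RLFs for Polynomial Maps}
\label{sec:method}

\subsection{A Bound on the Rank}
Let $X_1,\dots,X_s\subseteq\CC^n$ be algebraic sets, called
\emph{guards}. In this subsection the $F_j$ are arbitrary polynomial
self-maps of $\CC^n$. A \emph{run} of length $N$ is a sequence
$\xx_0,\dots,\xx_N$ that satisfies (\ref{eq:sys}) and
$\xx_i\in X_{j_i}$ for $i<N$. We then say that the word
$j_0\cdots j_{N-1}$ is \emph{enabled} at $\xx_0$.

\begin{theorem}[Rank Theorem]\label{thm:rank}
Let the maps and the equations of the guards have degree at most $d$,
where $d\ge2$. Put
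\[
T=T(n,d,s)=\exp^{n-1}\big(192(sd)^4\big).
\]
For every run of length $T$ there are an index $i<T$ and a non-empty
word $w$ such that every power of $w$ is enabled at $\xx_i$. In
particular, if $s=1$ and $\xx_0,\dots,\xx_{T-1}\in X_1$, then the whole
orbit of $\xx_0$ lies in $X_1$.
\end{theorem}
\begin{proof}
Let $a_0=1$ and $a_{e+1}=8a_e^4(sd)^{2a_e}$. For $e\ge1$ we have
$a_e\ge8(sd)^2\ge32$, so
\[
\log_2a_{e+1}\le3+(4+a_e)\log_2a_e\le a_e^2.
\]
Therefore $3a_{e+1}^2\le2^{3a_e^2}$. As $3a_1^2=192(sd)^4$, it follows
that $4a_n\le3a_n^2\le T$. Put $L=T+1$.

We proceed in stages $e=0,\dots,n$. At stage $e$ we have an irreducible
set $W$, of dimension at most $n-e$ and degree at most $a=a_e$, such
that $S=\{i\le T\mid\xx_i\in W\}$ has at least $L/a$ elements. At stage
$0$ take $W=\CC^n$.

Fewer than $L/(2a)$ of the gaps between consecutive elements of $S$
exceed $2a$. So at least $L/(2a)-1\ge L/(4a)$ gaps are at most $2a$.
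There are at most $2as^{2a}$ non-empty words of length at most $2a$.
Hence there are such a word $w$ and a set $S'\subseteq S\setminus\{T\}$
with
\[
|S'|\ge L/(8a^2s^{2a}),
\]
such that every $\xx=\xx_i$ with $i\in S'$ satisfies
\begin{equation}\label{eq:return}
w\text{ is enabled at }\xx\quad\text{and}\quad F_w(\xx)\in W.
\end{equation}
By Theorem \ref{thm:bezout}(a), condition (\ref{eq:return}) is given by
polynomial equations of degree at most $ad^{2a}$.

If (\ref{eq:return}) holds on all of $W$, then every power of $w$ is
enabled at every point of $W$, and we are done. Otherwise one of its
equations, $q=0$, does not hold identically on $W$. By Theorem
\ref{thm:bezout}(b), some component of $W\cap\{q=0\}$ contains $\xx_i$
for at least $|S'|/(a^2d^{2a})\ge L/a_{e+1}$ indices $i$. Its degree is
at most $a_{e+1}$ and its dimension is less than $\dim W$. We use it at
stage $e+1$. This case cannot occur at stage $n$, where $W$ is a point.
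\end{proof}

\subsection{A Sound and Complete Method}
Let $p(\uu,\xx)$ be a polynomial template with parameters $\uu$.
Suppose that $p$ and the $F_j$ have degree at most $d\ge2$ in $\xx$.
Put $T=T(n,d^2,s)$, and let $\phi(\uu,r)$ be the formula
\begin{align*}
&r>0\ \wedge\ p(\uu,\zz)=0\ \wedge\
 \forall\xx.\Big(0<\|\xx\|^2<r^2\rightarrow\\
&\quad p(\uu,\xx)>0\ \wedge
 \bigwedge_{|w|=T}p(\uu,F_w(\xx))<p(\uu,\xx)\ \wedge\\
&\quad\bigwedge_{j}\big(\|F_j(\xx)\|^2<r^2\wedge
 p(\uu,F_j(\xx))\le p(\uu,\xx)\big)\Big).
\end{align*}

\begin{theorem}\label{thm:synth}
The polynomial $V=p(\uu,\cdot)$ is an RLF on the open ball of radius
$r$ about $\zz$ if and only if $\phi(\uu,r)$ holds. A quantifier-free
description of all such $(\uu,r)$ is computable in time
$\exp^{n+O(1)}(L)$, where $L$ is the input length.
\end{theorem}
\begin{proof}
If $\phi$ holds, then $V$ is a weak Lyapunov function that drops within
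$T$ steps from every non-zero point. So it is an RLF.

Conversely, let $V$ be an RLF, and suppose that
$V(F_w(\xx_0))=V(\xx_0)$ for some $\xx_0\ne\zz$ in the ball and some
word $w$ of length $T$. This gives a run of length $T$ for the guards
$X_j=\{V\circ F_j=V\}$, whose equations have degree at most $d^2$. By
Theorem \ref{thm:rank}, some point $\xx_i$ of the run starts an infinite
trajectory on which $V$ is constant. This point is real, lies in the
ball, and has $V(\xx_i)>0$. That is a contradiction.

The formula $\phi$ can be written down in time elementary in $T+L$.
Quantifier elimination adds a bounded number of exponentials.
\end{proof}

\section{Optimality of the Method}\label{sec:lower}
From now on $s=1$. We shall simulate a program inside the set where
$\|F(\xx)\|=\|\xx\|$. The obstacle is that a polynomial map cannot
branch on whether a number equals $1$. It can branch on a number that
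is known to be $1$ or $-1$. We show that this is enough to test roots
of unity of enormous order. These roots are supplied by the initial
point, and the program verifies them.

\subsection{Counting with Roots of Unity}
\begin{definition}[Machine]
A \emph{machine} has registers $z_1,\dots,z_r$ holding complex numbers,
and finitely many instructions of the following kinds:
\begin{itemize}
\item assign $1$, $-1$, $z_b$ or $z_bz_c$ to $z_a$, and jump;
\item swap $z_a$ and $z_{a+1}$, and jump;
\item test $z_a$: jump to $q_+$ if $z_a=1$, and to $q_-$ if $z_a=-1$;
\item stop.
\end{itemize}
A \emph{configuration} is an instruction together with register values.
The machine \emph{crashes} at a stop, and at a test of a value other
than $\pm1$. All other configurations are \emph{live}. The machine is
\emph{mortal} if it eventually crashes from every configuration. A
configuration is \emph{unimodular} if all registers have modulus $1$.
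\end{definition}

A successor of a unimodular configuration is unimodular. An assertion
$z_a=1$ or $z_a=-1$ is a test in which one branch leads to a stop.

We use subroutines without recursion. Each subroutine is present once
and has private registers, including an argument, a result $\pm1$, and
one flag for each of its call sites. A call writes the argument, sets
the flag of its own site to $1$ and the other flags to $-1$, and jumps
to the subroutine. A return tests the flags in order and jumps to the
instruction after the first site whose flag is $1$. It crashes if there
is no such site.

Fix $k$. The registers $\zeta_0,\dots,\zeta_k$ are never written. We
call $\zeta_i$ \emph{correct} if it is a root of unity of order exactly
$m_i$. The subroutine $\One_0(w)$ asserts $\zeta_0=-1$, tests $w$, and
returns whether $w=1$. For $i<k$, the subroutine $\One_{i+1}$ is
Algorithm \ref{alg:one}. The main program calls only $\One_k$.

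\begin{algorithm}[ht]
\caption{$\One_{i+1}(w)$}\label{alg:one}
$y:=\zeta_{i+1}$; $c:=\zeta_i$\;
\While{not $\One_i(c)$}{$y:=y^2$; $c:=c\,\zeta_i$\;}
assert $y=-1$\;
$j:=1$\;
\Repeat{$\One_i(j)$}{
  $j:=j\,\zeta_i$; $y:=w$; $c:=j$\;
  \While{not $\One_i(c)$}{$y:=y^2$; $c:=c\,\zeta_i$\;}
  test $y$, and return \emph{false} if $y=-1$\;
}
return \emph{true}\;
\end{algorithm}

\begin{lemma}\label{lem:one}
Let $0\le i\le k$.
\begin{enumerate}
\item[(a)] If $\zeta_0,\dots,\zeta_i$ are correct and $w^{m_i}=1$, then
a call of $\One_i(w)$ returns to its call site and reports whether
$w=1$. Otherwise the call crashes.
\item[(b)] From any instruction of $\One_0,\dots,\One_i$, with any
register values, the machine crashes or reaches the instruction after
some call site of $\One_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
The case $i=0$ is clear. Assume both claims for $i$, and put $m=m_i$,
so that $m_{i+1}=2^m$.

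(a) The first call of $\One_i$ crashes unless $\zeta_0,\dots,\zeta_i$
are correct, so assume that they are. A while loop entered with
$c=\zeta_i^{\,a}$, where $1\le a\le m$, squares $y$ exactly $m-a$ times.
The assertion therefore says that $\zeta_{i+1}^{2^{m-1}}=-1$. This
holds exactly when $\zeta_{i+1}$ is correct.

Pass $a$ of the repeat loop, for $1\le a\le m$, tests
$y_a=w^{2^{m-a}}$. The first test crashes exactly when $w^{2^m}\ne1$.
Pass $a+1$ takes place only if $y_a=1$. Then $y_{a+1}^2=1$, so its test
does not crash. If some $y_a$ is $-1$, then $w\ne1$. Otherwise the loop
ends after pass $m$, and $w=y_m=1$.

(b) By (b) for $i$, we may assume that control is in $\One_{i+1}$. If
it is in the middle of the instructions that make up a call, we apply
(b) for $i$ once more. From then on every call of $\One_i$ is set up in
full and obeys (a). Each pass of a loop multiplies its counter, $c$ or
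$j$, by $\zeta_i$ and calls $\One_i$ on it. If this call does not
crash, then $\zeta_i$ has order $m$ and the counter is an $m$-th root
of unity. So the counter reaches $1$ within $m$ passes. All loops
therefore end, and the machine crashes or returns from $\One_{i+1}$.
\end{proof}

We use two main programs. The \emph{clock} $\mathcal C_k$ repeats the
following loop.
\begin{quote}
Set $t:=t\,\zeta_k$. If $\One_k(t)$, stop. Otherwise set all registers
except $t,\zeta_0,\dots,\zeta_k$ to $1$.
\end{quote}
The \emph{simulator} $\mathcal S_{\mathcal M,k}$ of a two-counter
machine $\mathcal M$ has one more register $\eta$ that is never
written.
\begin{quote}
\emph{Start:} assert $\eta\,\zeta_k=1$, and set $t,u_1,u_2$ to $1$. Run
$\mathcal M$ from its first instruction. Increment, decrement and test
counter $b$ by $u_b:=u_b\zeta_k$, $u_b:=u_b\eta$ and $\One_k(u_b)$.
Replace halting by a stop. Before each instruction of $\mathcal M$, set
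$t:=t\,\zeta_k$ and go to \emph{Start} if $\One_k(t)$.
\end{quote}

\begin{lemma}\label{lem:prog}
The clock has $O(k)$ registers and instructions. It is mortal, and it
has a computation of at least $m_k$ steps. The simulator is mortal if
$(\mathcal M,k)$ is a positive instance of bounded halting. Otherwise
it has an infinite unimodular computation.
\end{lemma}
\begin{proof}
For $i<k$ the subroutine $\One_i$ has three call sites and constant
size. This gives the size of the clock.

As in Lemma \ref{lem:one}(b), from any configuration either machine
crashes or reaches its main program, with all later calls set up in
full. It then crashes or finds $t=1$ within $m_k$ further
multiplications of $t$. Hence the clock is mortal. With correct
$\zeta_i$ and initial value $t=1$, it begins $m_k$ passes.

By the same argument the simulator crashes or reaches \emph{Start}.
From there it crashes unless all $\zeta_i$ are correct and
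$\eta=\zeta_k^{-1}$. In that case it simulates up to $m_k-1$
instructions of $\mathcal M$. The simulation is faithful, since the
counters stay below $m_k$. So the simulator stops if the instance is
positive, and otherwise returns to \emph{Start} forever. In the latter
case, initialize all remaining registers to $1$ to get a unimodular
computation.
\end{proof}

\subsection{From Machines to Polynomial Maps}
Consider a machine with $\sigma$ instructions and $r$ registers. Let
$\bb_1,\dots,\bb_\sigma$ be the standard basis of $\CC^\sigma$. Write
points of $\CC^{\sigma+r}$ as $\xx=(e_1,\dots,e_\sigma,\yy)$, and put
$z_a=2^ay_a$. We encode the configuration with instruction $q$ and
register values $z_a$ as $(\bb_q,\yy)$.

If $q$ is an assignment or a swap, let $P_q(\yy)$ be the encoding of
the successor. If $q$ tests $z_a$, let
\[
P_q(\yy)=\Big(\frac{1+z_a}{2}\,\bb_{q_+}
 +\frac{1-z_a}{2}\,\bb_{q_-},\ \yy\Big).
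\]
If $q$ is a stop, let $P_q=\zz$. Define
\[
P(\xx)=\sum_q e_q^2\,P_q(\yy).
\]
Let $X$ be the set given by $\sum_qe_q=1$, by $e_q^2=e_q$ for all $q$,
by $e_q(z_a^2-1)=0$ whenever $q$ tests $z_a$, and by $e_q=0$ for every
stop $q$. Then $X$ is the set of encodings of live configurations, and
$P$ sends each of them to the encoding of its successor. All these
polynomials have rational coefficients and degree at most $4$.

\begin{theorem}\label{thm:loop}
For $s=1$ and $d=4$, any bound that can replace $T$ in Theorem
\ref{thm:rank} is at least $m_{\Omega(n)}$. Moreover, given an
algebraic set $X$ and a polynomial map $P$, it is \Tower-complete to
decide whether the loop
\[
\textbf{while }\xx\in X\textbf{ do }\xx:=P(\xx)
\]
terminates on all complex inputs. The same holds for real inputs.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:prog}, the clock gives, in dimension $O(k)$, a run of
length $m_k$ and no infinite run. The simulator gives hardness over
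$\CC$. Separating real and imaginary parts gives hardness over $\RR$.
By Theorem \ref{thm:rank}, the loop fails to terminate on some input
exactly when it has a run of length $T$ over the field in question.
Quantifier elimination decides this in time elementary in $T$ and the
input length.
\end{proof}

In particular, the number of prolongations in the difference
Nullstellensatz of \cite{OPS} has no elementary bound.

We now make the map norm non-increasing. Call a machine \emph{narrow} if
its assignments and tests involve only $z_1,z_2,z_3$. Any machine can
be made narrow: before each instruction, move its registers to the
front by swaps, and undo the swaps afterwards. This multiplies the
number of instructions by $O(r)$ and only in-serts intermediate steps
into computations. It preserves mortality and the existence of an
infinite unimodular computation.

\begin{lemma}\label{lem:ball}
There is an absolute constant $d_0$ with the following property. From a
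narrow machine one can compute in polynomial time a real polynomial
self-map $F$ of $\CC^{\sigma+r}=\RR^{2(\sigma+r)}$, of degree at most
$d_0$ and with rational coefficients, such that for $\|\xx\|<3/2$:
\begin{enumerate}
\item[(a)] $\|F(\xx)\|\le\|\xx\|$;
\item[(b)] for $\xx\ne\zz$, equality holds exactly when $\xx$ encodes
a live unimodular configuration, and then $F(\xx)=P(\xx)$.
\end{enumerate}
The encodings of all unimodular configurations lie in this ball.
\end{lemma}
\begin{proof}
These encodings have norm $R$, where $R^2=1+\sum_{a=1}^r4^{-a}$ is a
rational number between $1$ and $4/3$.

Let $\|\xx\|\le3/2$. Then $|z_a|\le12$ for $a\le3$. Since the machine
is narrow, an assignment produces a coordinate of modulus at most $72$,
and the two coefficients in a test have modulus at most $13/2$. A swap
at most doubles $\|\yy\|$. Thus $\|P_q(\yy)\|\le75$ for all $q$, and
$\|P(\xx)\|\le75\sum_q|e_q|^2<170$. With $\mu=30000$ we get
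$\|P(\xx)\|^2/R^2\le\mu$. Put
\[
\psi(\tau)=\Big(1-\frac{\tau-1}{2\mu}\Big)^{\mu},\qquad
\theta(\tau)=\frac{\tau(3-\tau)}2 .
\]
Then $\psi(1)=\theta(1)=1$. For $0\le\tau\le\mu$,
\begin{equation}\label{eq:psi}
\tau\,\psi(\tau)^2\le\tau\,\mathrm{e}^{1-\tau}\le1 .
\end{equation}
For $0\le\rho\le3/2$,
\begin{equation}\label{eq:theta}
0\le\theta(\rho^2)=\rho-\tfrac12\rho(\rho-1)^2(\rho+2)\le\rho .
\end{equation}

Let $h$ be the sum of the squared moduli of the polynomials defining
$X$, plus $\sum_a(|z_a|^2-1)^2$. It is a real polynomial of degree at
most $6$. Its zeros are the encodings of the live unimodular
configurations. From its coefficients compute an integer $H$ that
exceeds $h$ on the closed ball. Define
\[
F=\Big(1-\frac hH\Big)\;\theta\Big(\frac{\|\xx\|^2}{R^2}\Big)\;
  \psi\Big(\frac{\|P\|^2}{R^2}\Big)\;P .
\]
Its degree is at most $d_0=8\mu+14$. By (\ref{eq:psi}), the product of
the last two factors has norm at most $R$. By (\ref{eq:theta}), the
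second factor lies between $0$ and $\|\xx\|/R$. Hence
\[
\|F(\xx)\|\le(1-h(\xx)/H)\,\|\xx\| .
\]
If $h(\xx)=0$, then $\|\xx\|=\|P(\xx)\|=R$, and so $F(\xx)=P(\xx)$.
This proves (a) and (b).
\end{proof}

Consequently, $\|\xx\|^2$ is an RLF for $F$ on this ball exactly when
the machine has no infinite unimodular computation. Replacing $F(\xx)$
by $\frac23F(\frac32\xx)$ moves everything to the open unit ball.

\subsection{The Cost and the Gain of Relaxation}
\begin{theorem}[Main Result]\label{thm:main}
The following problem is \Tower-complete. The input is a polynomial map
$F:\RR^n\to\RR^n$, with $n$ arbitrary, that has rational coefficients,
has degree at most $d_0$, and satisfies $\|F(\xx)\|\le\|\xx\|$ on the
open unit ball. The question is whether $\|\xx\|^2$ is an RLF on that
ball, or equivalently, whether all orbits in it converge to $\zz$.
\end{theorem}
\begin{proof}
The equivalence is Theorem \ref{thm:lasalle}, and membership in \Tower\
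follows from Theorem \ref{thm:synth}. Given an instance
$(\mathcal M,k)$ of bounded halting, make $\mathcal S_{\mathcal M,k}$
narrow, apply Lemma \ref{lem:ball} and rescale. By Lemma
\ref{lem:prog}, $\|\xx\|^2$ is an RLF exactly when the instance is
positive.
\end{proof}

An RLF $V$ on a ball always yields the strict Lyapunov function
$\sum_{i<T}V\circ F^i$, by Theorem \ref{thm:synth}. The next theorem
shows that a non-elementary increase in degree cannot be avoided.

\begin{theorem}[Gap Theorem]\label{thm:gap}
For every $k\ge1$ there is a polynomial map in dimension $O(k^2)$, of
degree at most $d_0$ and with rational coefficients, such that on the
open unit ball
\begin{enumerate}
\item[(a)] $\|\xx\|^2$ is an RLF, and
\item[(b)] every strict polynomial Lyapunov function, with arbitrary
real coefficients, has degree greater than $\sqrt{m_k/2}-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
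Make the clock $\mathcal C_k$ narrow and apply Lemma \ref{lem:ball}. The
dimension is $O(k^2)$, and (a) holds by Lemma \ref{lem:prog}. Rescaling
does not affect degrees, so we omit it.

Put $m=m_k$, and suppose that $W$ is a strict Lyapunov function of
degree $D\le\sqrt{m/2}-1$. Then $D\ge1$ and $D(D+2)<m/2$. Fix correct
values of $\zeta_0,\dots,\zeta_{k-1}$. For a primitive $m$-th root of
unity $\zeta$, let $\xx(\zeta,a)$ encode the configuration at the top of
the loop with $\zeta_k=\zeta$, $t=\zeta^a$, and all remaining registers
equal to $1$. Since $D+2<m$, one pass of the loop leads from
$\xx(\zeta,D+1)$ to $\xx(\zeta,D+2)$. Thus
\begin{equation}\label{eq:drop}
W(\xx(\zeta,D+2))<W(\xx(\zeta,D+1))
\end{equation}
for every primitive $\zeta$.

On the unit circle, the real and imaginary parts of $z$ are linear
combinations of $z$ and $z^{-1}$. Hence
\[
W(\xx(\zeta,a))=\sum_{|\alpha|+|\beta|\le D}
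 c_{\alpha\beta}\,\zeta^{\alpha+a\beta},
\]
with coefficients independent of $\zeta$ and $a$. The primitive $m$-th
roots of unity are the roots of $z^{m/2}=-1$, so the average of
$\zeta^b$ over them is zero unless $m/2$ divides $b$. For
$a\in\{D+1,D+2\}$ and $(\alpha,\beta)\ne(0,0)$ we have
\[
0<|\alpha+a\beta|\le D(D+2)<m/2 .
\]
So both sides of (\ref{eq:drop}) have average $c_{00}$, which is a
contradiction.
\end{proof}

\section{Stability Near the Equilibrium}\label{sec:local}
The infinite computations above take very long to return to the same
instruction and counter values. Near an equilibrium, the linear part of
the map limits the periods that matter.

\begin{theorem}\label{thm:local}
Let $F$ and $V$ have rational coefficients and degree at most $d$,
where $d\ge2$. Suppose that $V$ is a weak Lyapunov function for $F$ on
some neighborhood of $\zz$. Put $\ell=(2(n!)^2)!$ and $G=F^\ell$. The
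origin fails to be asymptotically stable if and only if there is a real
polynomial of degree at most $2d^{\,\ell3^n}$ whose real zero set $Z$
satisfies the following conditions:
\begin{enumerate}
\item[(a)] $G(Z)\subseteq Z$, and $V\circ G=V$ on $Z$;
\item[(b)] $Z$ has non-zero points arbitrarily close to $\zz$.
\end{enumerate}
Hence, given such $F$ and $V$, asymptotic stability of $\zz$ is
decidable in elementary time.
\end{theorem}
\begin{proof}
The criterion is a first-order sentence of elementary size, which gives
the last claim. If it holds, the orbits of small non-zero points of $Z$
do not converge to $\zz$.

Conversely, suppose that $\zz$ is not asymptotically stable. Fix a
small invariant set $N_c$ as in Section \ref{sec:found}. Every smaller
$N_{c'}$ contains an orbit that does not converge to $\zz$. Let $K$ be
the union of the $\omega$-limit sets of all such orbits in $N_c$. Each
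of these limit sets is mapped onto itself by $F$, and $V$ is a positive
constant on it. So $G(K)=K$, we have $V\circ G=V>0$ on $K$, and $K$
accumulates at $\zz$.

\emph{Step 1: finite-dimensional quotients.} For $j\ge1$ let
\[
J_j=\{g\in\CC[\xx]\mid g/V^j\text{ is bounded on }K\}.
\]
This is an ideal, since $K$ is bounded. The properties of $K$ give
\begin{equation}\label{eq:inv}
g\in J_j\iff g\circ G\in J_j .
\end{equation}
Let $\mathfrak m$ be the ideal of $\zz$. By the \L ojasiewicz
inequality, $J_j$ contains a power of $\mathfrak m$. So composition with
$G$ induces an injective, hence invertible, linear operator $A_j$ on
the finite-dimensional space $\CC[\xx]/J_j$.

\emph{Step 2: $A_j$ is a polynomial in $A_j^b$ for every $b\ge1$.} On
$\mathfrak m^i/\mathfrak m^{i+1}$, the eigenvalues of composition with
$G$ are products of eigenvalues of $DF(\zz)^\ell$. Let $E$ be the field
generated by the eigenvalues of $DF(\zz)$. Its degree over $\mathbb Q$
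is at most $n!$, and the ratio of any two eigenvalues of $A_j$ is
$\gamma^\ell$ for some $\gamma\in E$. If this ratio is a root of unity,
then so is $\gamma$. The order $o$ of $\gamma$ satisfies
$\sqrt{o/2}\le\varphi(o)\le n!$, where $\varphi$ is Euler's function.
Thus $o$ divides $\ell$, and the ratio is $1$.

It follows that $z\mapsto z^b$ is injective on the spectrum of $A_j$.
Its derivative does not vanish there. Hermite interpolation of its
local inverses proves the claim.

\emph{Step 3: an invariant irreducible set.} The ideal
$J=\bigcap_jJ_j$ is radical, because $g^a\in J_{aj}$ implies $g\in J_j$.
It is proper and contains $V\circ G-V$. Let $\Sigma\subseteq\CC^n$ be
its zero set. By (\ref{eq:inv}), $G(\Sigma)$ is a Zariski dense subset
of $\Sigma$. Therefore $Y\mapsto\overline{G(Y)}$ permutes the
irreducible components of $\Sigma$.

Let $Y$ be a component, $\mathfrak p$ its prime ideal and $b$ its
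period. The image of $\mathfrak p$ in $\CC[\xx]/J_j$ is invariant under
$A_j^b$, and hence under $A_j$ by Step 2. So for $g\in\mathfrak p$ we
have $g\circ G\in\mathfrak p+J_j$ for all $j$. Choose
$f\notin\mathfrak p$ that vanishes on all other components. Then
$f\mathfrak p\subseteq J$, so $f\cdot(g\circ G)$ lies in every $J_j$, and
thus in $J\subseteq\mathfrak p$. It follows that
$g\circ G\in\mathfrak p$. We have shown that $G(Y)\subseteq Y$ for every
component $Y$.

Let $g_1,\dots,g_t$ generate $J$. On $K$ we have
$\sum_i|g_i|^2=O(\|\xx\|^j)$ for every $j$. By the \L ojasiewicz
inequality, this sum cannot be positive on a punctured real ball about
$\zz$. So some component $Y$ has non-zero real points arbitrarily close
to $\zz$. Fix such a $Y$.

\emph{Step 4: bounding the degree.} Start with $W=\CC^n$ and
$a=d^\ell$. We maintain an irreducible set $W\supseteq Y$ of degree at
most $a$. By Theorem \ref{thm:bezout}(a), the conditions
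\[
V(G(\xx))=V(\xx),\qquad G(\xx)\in W
\]
are given by equations of degree at most $a^2$. They hold on $Y$. If
one of these equations, $q=0$, does not hold identically on $W$,
replace $W$ by a component of $W\cap\{q=0\}$ that contains $Y$, and
replace $a$ by $a^3$. The dimension drops, so this happens at most $n$
times. At the end both conditions hold on $W$, and $a\le d^{\,\ell3^n}$.
The sum of the squared moduli of the equations of $W$ is the required
polynomial.
\end{proof}

\begin{remark}
The problem on all of $\RR^n$ is also elementary for one map. There,
$0\le V\circ F^i\le V$ forces $\deg(V\circ F^i)\le d$. The polynomials
$(V\circ F-V)\circ F^i$ are then spanned by the first $\binom{n+d}{n}$
of them, and this number bounds every finite rank.
\end{remark}

\section{Example}\label{sec:example}
\begin{example}
The orders $m_0,\dots,m_4$ are $2$, $4$, $16$, $65536$ and $2^{65536}$.
Take $\zeta_0=-1$, $\zeta_1=\sqrt{-1}$ and a primitive sixteenth root of
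unity $\zeta_2$, and call $\One_2$ on $w=\zeta_2^4$. The subroutine first
squares $\zeta_2$ three times and checks that the result is $-1$. It
then finds $w^8=1$, $w^4=1$ and $w^2=-1$, and returns \emph{false}. It
has branched only on the values $\pm1$.

Two more copies of Algorithm \ref{alg:one} give the clock
$\mathcal C_4$. For the associated map, $\|\xx\|^2$ is an RLF on the
unit ball. By Theorem \ref{thm:gap}, no strict polynomial Lyapunov
function on that ball has degree at most $2^{32767}$.
\end{example}

\section{Conclusions and Future Work}\label{sec:concl}
The method of \cite{LZZ} extends to all polynomial maps, at a cost given
by a tower of exponentials. On a prescribed ball, a non-elementary cost
is inherent in the problem, and no improvement of quantifier
elimination can remove it. In return, an RLF can have non-elementarily
smaller degree than every strict polynomial Lyapunov function.

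Our lower bounds concern discrete time and unbounded dimension, and the
constant $d_0$ is large. We do not know whether Theorem \ref{thm:main}
holds for quadratic maps. We have also not determined the exact
complexity of the local problem.

\begin{thebibliography}{99}
\bibitem{LZZ} J. Liu, N. Zhan and H. Zhao, ``Automatically discovering
relaxed Lyapunov functions for polynomial dynamical systems,''
arXiv:1103.3372, 2011.
\bibitem{LaSalle} J. P. LaSalle, \emph{The Stability of Dynamical
Systems}. SIAM, 1976.
\bibitem{NY} D. Novikov and S. Yakovenko, ``Trajectories of polynomial
vector fields and ascending chains of polynomial ideals,'' \emph{Ann.
Inst. Fourier}, vol. 49, pp. 563--609, 1999.
\bibitem{Gab} A. Gabrielov, ``Multiplicity of a zero of an analytic
function on a trajectory of a vector field,'' in \emph{The Arnoldfest},
Fields Inst. Commun., vol. 24, 1999.
\bibitem{LF} J. Liu and M. Fitzsimmons, ``Symbolic reduction for formal
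synthesis of global Lyapunov functions,'' arXiv:2506.18171, 2025.
\bibitem{Korda} M. Korda, ``Lyapunov stability of polynomial vector
fields is undecidable,'' arXiv:2609.22058, 2026.
\bibitem{SLL} I. O. Shevchenko, J. Liu and X. Liu, ``Global asymptotic
stability of homogeneous polynomial vector fields is undecidable,''
arXiv:2610.12434, 2026.
\bibitem{LW} J. C. Lagarias and Y. Wang, ``The finiteness conjecture for
the generalized spectral radius of a set of matrices,'' \emph{Linear
Algebra Appl.}, vol. 214, pp. 17--42, 1995.
\bibitem{DHX} X. Dai, Y. Huang and M. Xiao, ``Stability criteria via
common non-strict Lyapunov matrix for discrete-time linear switched
systems,'' arXiv:1108.0239, 2011.
\bibitem{OPS} A. Ovchinnikov, G. Pogudin and T. Scanlon, ``Effective
difference elimination and Nullstellensatz,'' \emph{J. Eur. Math. Soc.},
vol. 22, 2020.
\bibitem{BGT} J. P. Bell, D. Ghioca and T. J. Tucker, ``The dynamical
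Mordell--Lang problem for Noetherian spaces,'' \emph{Funct. Approx.
Comment. Math.}, vol. 53, 2015.
\bibitem{BDSW} M. Benedikt, T. Duff, A. Sharad and J. Worrell,
``Polynomial automata: zeroness and applications,'' in \emph{Proc.
LICS}, 2017.
\bibitem{CDMP} L. Clemente, M. Donten-Bury, F. Mazowiecki and
M. Pilipczuk, ``On rational recursive sequences,'' in \emph{Proc.
STACS}, 2023.
\bibitem{Sto} L. J. Stockmeyer, \emph{The Complexity of Decision
Problems in Automata Theory and Logic}. PhD thesis, MIT, 1974.
\bibitem{PH} S. Pohlig and M. Hellman, ``An improved algorithm for
computing logarithms over $GF(p)$ and its cryptographic significance,''
\emph{IEEE Trans. Inform. Theory}, vol. 24, pp. 106--110, 1978.
\bibitem{BBKT} V. D. Blondel, O. Bournez, P. Koiran and
J. N. Tsitsiklis, ``The stability of saturated linear dynamical systems
is undecidable,'' \emph{J. Comput. System Sci.}, vol. 62, 2001.
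\bibitem{SY} A. L. Seigal and S. Yakovenko, ``Local dynamics of
intersections: V. I. Arnold's theorem revisited,'' \emph{Israel J.
Math.}, vol. 201, 2014.
\bibitem{Heintz} J. Heintz, ``Definability and fast quantifier
elimination in algebraically closed fields,'' \emph{Theoret. Comput.
Sci.}, vol. 24, pp. 239--277, 1983.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic
Geometry}. Springer, 1998.
\bibitem{Collins} G. E. Collins, ``Quantifier elimination for real
closed fields by cylindrical algebraic decomposition,'' in
\emph{Automata Theory and Formal Languages}, LNCS, vol. 33, 1975.
\bibitem{Schmitz} S. Schmitz, ``Complexity hierarchies beyond
Elementary,'' \emph{ACM Trans. Comput. Theory}, vol. 8, 2016.
\bibitem{Minsky} M. Minsky, \emph{Computation: Finite and Infinite
Machines}. Prentice-Hall, 1967.
\end{thebibliography}

\end{document}
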